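# Causal Inference under Interference with Noisy Outcomes: Contiguity to Independent Sampling and Optimal Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-sample theory for Bernoulli experiments with network interference is usually developed one estimator at a time. This paper instead compares the whole data set, with the network left out, to an i.i.d. sample from its own marginal law. We assume that outcomes contain idiosyncratic noise, in the sense of a lower bound on their densities. There are three main results.

(1) Suppose the graphon is bounded, expected degrees are of a common order, and each neighbor's influence is of order one over the degree. Then the Kullback–Leibler divergence from the i.i.d. sample is bounded uniformly in the sample size, the sparsity and the covariate dimension, under unrestricted homophily. Hence every convergence rate in probability and every stochastic expansion valid for that sample is valid under interference. On arbitrary networks, with a noise condition on outcomes and covariates jointly, a root-$n$ condition gives mutual contiguity. This condition is necessary in finite-dimensional models.

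(2) For graphon models with diverging degrees and smooth dependence on the treated fraction of neighbors, we expand the likelihood ratio. We also find the limit law of every asymptotically linear statistic that satisfies Lindeberg's condition.

(3) Under the root-$n$ condition and fourth moments, conditional-mean adjustment is the best centered adjustment on any network when covariates are exogenous. With homophily, no estimator that ignores the network is optimal, even for bounded outcomes in smooth graphon models.

*Keywords:* Average Treatment Effect; Network Interference; Contiguity; Regression Adjustment; Graphon; Central Limit Theorem

## 1 Introduction

An experiment on $n$ units produces records $O_i=(Y_i,W_i,z_i)$. Here $Y_i$ is an outcome, the treatments $W_i$ are independent Bernoulli$(\pi)$ variables with $\pi\in(0,1)$ fixed, and $z_i$ is a pre-treatment covariate of any dimension. Units interact through a network, so $Y_i$ may depend on the entire assignment. The usual target is the average direct effect
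$$
\tau_n=\frac1n\sum_{i=1}^n\mathbb E\,[Y_i(1,W_{-i})-Y_i(0,W_{-i})].
$$

Let $P_n$ be the law of the $n$ records, listed in uniformly random order, and let $Q_n$ be the law of one record. The product $Q_n^n$ describes a trial *without* interference whose average treatment effect is exactly $\tau_n$. We compare $P_n$ with $Q_n^n$. Throughout, a statistic is a function of the records and does not use the network.

### 1.1 Literature review

Without interference, covariate adjustment is well understood. Hahn (1998) found the efficiency bound, and Lin (2013) showed that interacted least squares does no asymptotic harm. Cross-fitting allows general machine learning methods (Wager et al., 2016; Chernozhukov et al., 2018).

Under interference, Sävje et al. (2021) proved consistency of the standard estimators. Li and Wager (2022) obtained central limit theorems for two of them on graphon networks, and Park and Wager (2026) extended these to deterministic convergent graphs.

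Our starting point is Fan, Leng and Wu (2025). They treat least squares and a trimmed kernel adjustment, with covariates independent of the graph. Their kernel result rests on a long U-statistic analysis. Yet for both estimators the answer is the i.i.d. variance plus the same network term. They note that machine learning adjustments remained to be studied, and they ask whether an optimal adjustment exists. The agreement between their two formulas suggests a broader question:

> *Does the asymptotic theory of independent samples carry over to network experiments as a whole?*

Existing work on flexible adjustment concerns particular procedures. Emmenegger et al. (2025) and Yu et al. (2026) remove neighbors from the training folds, which requires a known network whose density tends to zero. Balkus et al. (2026) study cross-fitting with correlated units. Lu et al. (2024) show that standard adjustments can lose precision under interference and correct this using the network. Yuan et al. (2026) obtain a no-harm guarantee through rerandomization. A recent preprint (arXiv:2612.49079) studies approximate independence of small subsamples of a network population. Our comparison concerns the full sample, where the dependence does not vanish.

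The closest mathematical result is due to Han and Niles-Weed (2024), following Tang and Polyanskiy (2023). They bound the divergence of a randomly permuted independent sample from an i.i.d. sample. Our Lemma 2 is a version of their bound, proved with the "privacy blanket" decomposition of Balle et al. (2019). Such bounds need overlapping component laws. They do not apply to Theorem 1, where the variables that generate the graph may be observed exactly. Bounded entropy and quadratic likelihood expansions also have precedents for mean-field particle systems (Sznitman, 1984; Ben Arous and Zeitouni, 1999).

### 1.2 Our contributions

1. **Contiguity on Graphon Networks.** Under Assumptions 1 and 2, $\mathrm{KL}(P_n\|Q_n^n)$ is bounded at every sparsity level, from bounded degrees to dense graphs. Interference need not be anonymous, and covariates may depend on network position in any way. See Theorem 1.

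2. **Contiguity on Arbitrary Networks.** When outcomes and covariates are jointly noisy, Theorem 2 gives a criterion that needs no network model and allows interference over many hops. For fraction-treated exposures, the divergence is controlled by the graph statistic $\hat b$ of Fan, Leng and Wu. In affine models, contiguity holds exactly when $\hat b$ is bounded.

3. **A General Central Limit Theorem.** For smooth anonymous graphon interference with diverging degrees, Theorem 3 converts an i.i.d. influence function into the variance under interference. Localized estimators need no correction.

4. **Existence of an Optimal Adjustment.** Theorem 4 extends the optimality of conditional-mean adjustment to the setting of Theorem 2 with exogenous covariates. Theorem 5 shows that, with homophily and bounded nondegenerate outcomes, no bounded adjustment can be uniformly improved by any estimator that ignores the network.

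Fan, Leng and Wu do not assume noise, so our results do not formally contain theirs. Some such assumption is necessary for contiguity (Remark 1). For cross-fitted adjustment, the analyst can supply the noise (Corollary 2).

**Notations.** We write $P_n\triangleleft P_n'$ if $P_n'(A_n)\to0$ implies $P_n(A_n)\to0$. Mutual contiguity means that this holds in both directions. Densities are taken with respect to a reference probability measure $\nu$, and $\|\cdot\|_r$ is the $L^r(\nu)$ norm. All spaces are standard Borel. For an undirected graph without loops, $E_{ij}$ are the edge indicators, $N_i=\sum_jE_{ij}$, and $X_i=\sum_jE_{ij}W_j/N_i$, with $X_i=\pi$ if $N_i=0$. Every ingredient of a model may vary with $n$, except $\pi$ and the constants named in its assumptions. The letter $C$ denotes a number depending only on those.

**Organization.** Section 2 treats graphon networks and Section 3 treats arbitrary networks. Section 4 derives limit distributions, Section 5 studies optimality, and Section 6 concludes. Proofs, followed by lemmas, are in the supplementary material.

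## 2 Contiguity under Graphon Interference

**Assumption 1 (Random Graph).** The types $\zeta_i=(U_i,z_i,W_i)$ are i.i.d., and $W_i$ is independent of $(U_i,z_i)$. Given $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)$, edges are independent with probabilities $e_{ij}=\rho_nh(U_i,U_j)\le1$. The function $h$ is symmetric, $0\le h\le c_u$, and $g(u):=\mathbb Eh(u,U_1)\ge c_l>0$ for all $u$.

Write $d=n\rho_n$ for the order of the expected degrees. The joint law of the latent position $U_i$ and the covariate $z_i$ is unrestricted. In particular, $z_i=U_i$ is allowed. Let $\mathcal N_i$ be the multiset of types of the neighbors of $i$.

**Assumption 2 (Noisy Neighborhood Interference).** Given the types and the graph, the outcomes are independent, and $Y_i$ has density $p(\cdot\mid\zeta_i,\mathcal N_i)$ with respect to a probability measure $\nu_{\zeta_i}$. There are constants $\epsilon\in(0,1)$ and $L\ge1$ such that, for all $\zeta,\zeta',\mathcal N$,
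$$
p(\cdot\mid\zeta,\mathcal N)\ge\epsilon,\qquad
\|p(\cdot\mid\zeta,\mathcal N\cup\{\zeta'\})-p(\cdot\mid\zeta,\mathcal N)\|_2\le\frac{L}{|\mathcal N|+1}.
$$

The first inequality says that an outcome never reveals its neighborhood with certainty. The second limits the influence of a single neighbor. Outcomes may depend on neighbors' covariates and positions as well as their treatments.

**Remark 1.** Let $Y_i=\mu(\zeta_i,X_i)+\sigma\xi_i$ with $\xi_i$ standard normal and $|\partial_x\mu|\le B$. Assumption 2 holds with $\nu_\zeta$ proportional to $\exp\{-(|y-\mu(\zeta,\pi)|+B)^2/2\sigma^2\}$. Binary outcomes also qualify if the success probability is Lipschitz in $X_i$ and bounded away from 0 and 1. Noise cannot simply be dropped. On the complete graph with $Y_i=X_i$, all control outcomes coincide, and this event has vanishing probability under $Q_n^n$.

In Theorems 1 and 3 we enlarge each record to include $U_i$. Divergence bounds and contiguity for the enlarged records imply the same for the observed ones.

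**Theorem 1 (Bounded divergence).** *Under Assumptions 1 and 2, the following hold.*

*(a) For every $n\ge2$ and every $\rho_n$, $\mathrm{KL}(P_n\|Q_n^n)\le C$. In particular, $P_n\triangleleft Q_n^n$.*

*(b) If $d\to\infty$, then $P_n$ and $Q_n^n$ are mutually contiguous.*

*(c) If the densities also satisfy $p\le L$, then $\mathrm{KL}(Q_n^n\|P_n)\le C$ for every $n\ge2$ and every $\rho_n$.*

In a dense graph, every pair of outcomes can be dependent. Nevertheless, the total dependence among all $n$ records is bounded, and the bound does not involve the covariate space.

**Corollary 1 (Transfer principle).** *Suppose $P_n\triangleleft Q_n^n$. Any statistic that is $o_p(r_n)$ or $O_p(r_n)$ under $Q_n^n$ is so under $P_n$. Under mutual contiguity the converse holds too, and no test of asymptotic level below one under $Q_n^n$ has power tending to one under $P_n$.*

This follows from the definition of contiguity. Applied to a prediction error, it transfers the convergence rate of a lasso, a forest or a neural network. Applied to a remainder term, it transfers an influence-function expansion, with or without cross-fitting. It also shows that a variance estimator consistent under $Q_n^n$ keeps the same limit under $P_n$, even when the true variance changes.

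The next result needs no noise in the actual outcomes. For fixed functions $g_1,g_0$, let
$$
\check\tau(g_1,g_0)=\frac1n\sum_i\Big[\frac{W_i\{Y_i-g_1(z_i)\}}{\pi}-\frac{(1-W_i)\{Y_i-g_0(z_i)\}}{1-\pi}+g_1(z_i)-g_0(z_i)\Big].
$$
Put $\tilde Y_i=Y_i+\xi_i$, where the $\xi_i$ are independent standard Laplace variables. Split the units into two fixed halves. Define $\check\tau_{cf}$ by replacing $g_w$, on each half, with a function $\hat g_w$ fitted to the records $(\tilde Y_i,W_i,z_i)$ of the other half.

**Corollary 2 (Arbitrary learners).** *Let Assumption 1 hold and let $Y_i=f_i(W_i,X_i)$. Suppose the triples $(f_i,z_i,U_i)$ are i.i.d., the $f_i$ are independent of the treatments and the graph given the $(z_i,U_i)$, and each $f_i(w,\cdot)$ is $B$-Lipschitz. Suppose that, under i.i.d. sampling from the law of $(\tilde Y_1,W_1,z_1)$, the $L^2(P_z)$ norm of $\hat g_w-g_w$ is $o_p(1)$ for $w=0,1$, where $P_z$ is the law of $z_1$. Then, for every sequence $\rho_n$,*
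$$
\check\tau_{cf}=\check\tau(g_1,g_0)+o_p(n^{-1/2}).
$$

The added noise is centered, so it does not change the regression functions being learned.

## 3 Contiguity on Arbitrary Networks

We now drop the graphon. Each unit has a latent state $\theta_i$. It may contain the unit's network position, its exposure, or the result of a contagion process.

**Assumption 3 (Latent States).** The vector $\theta=(\theta_1,\dots,\theta_n)$ may depend on $W$ in any way. Given $(W,\theta)$, the pairs $(Y_i,z_i)$ are independent, with densities $p(\cdot\mid W_i,\theta_i)$ with respect to probability measures $\nu_{W_i}$. For all $w$ and all states $\vartheta$, $p(\cdot\mid w,\vartheta)\ge\epsilon$ and $\|p(\cdot\mid w,\vartheta)\|_4\le L$.

Covariates may now be correlated with network position, but they may not reveal it exactly. Let $n_w$ be the size of arm $w$, and let $q_w$ be the density of $(Y,z)$ given $W=w$ under $Q_n$. Omitting empty arms, define
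$$
\bar p_w=\frac1{n_w}\sum_{i:W_i=w}p(\cdot\mid w,\theta_i),\qquad
\Gamma_n=\sum_{w=0,1}n_w\|\bar p_w-q_w\|_2^2 .
$$
The condition $\Gamma_n=O_p(1)$ says that the average density in each arm fluctuates at the root-$n$ scale.

**Theorem 2 (A criterion for contiguity).** *Under Assumption 3, the following hold.*

*(a) $\mathrm{KL}(P_n\|Q_n^n)\le4L^2/\epsilon^2+\mathbb E\Gamma_n/\epsilon$.*

*(b) If $\Gamma_n=O_p(1)$, then $P_n$ and $Q_n^n$ are mutually contiguous.*

*(c) Suppose each $\nu_w$ is fixed and all the densities $p(\cdot\mid w,\vartheta)$ lie in a fixed finite-dimensional subspace of $L^4(\nu_w)$. Then $P_n\triangleleft Q_n^n$ implies $\Gamma_n=O_p(1)$.*

*(d) Suppose $\theta$ is a function of independent inputs $\omega_1,\dots,\omega_n$, where $\omega_j$ includes $W_j$. If changing $\omega_j$ moves $p(\cdot\mid W_i,\theta_i)$ by at most a constant $\alpha_{ij}$ in $L^2$ for each $i\ne j$, then*
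$$
\mathbb E\Gamma_n\le C\Big\{1+\frac1n\sum_j\Big(\sum_{i\ne j}\alpha_{ij}\Big)^2\Big\}.
$$

To estimate their asymptotic variance, Fan, Leng and Wu introduced
$$
\hat b=\frac1n\sum_j\Big(\sum_{i:N_i>0}\frac{E_{ij}}{N_i}\Big)^2 .
$$
The same quantity controls the law of the entire data set.

**Corollary 3.** *Fix any sequence of graphs. Let Assumption 3 hold with $\theta_i=X_i$, and let $x\mapsto p(\cdot\mid w,x)$ be $L$-Lipschitz in $L^2$. Then*
$$
\mathrm{KL}(P_n\|Q_n^n)\le C(1+\hat b),
$$
*and $\hat b=O(1)$ implies mutual contiguity. Suppose also that $\nu_w$ and $p$ do not vary with $n$, that $p$ is affine in $x$, and that it is nonconstant in $x$ for some $w$. Then $P_n\triangleleft Q_n^n$ if and only if $\hat b=O(1)$.*

**Remark 2 (Equilibrium interference).** On a fixed graph without isolated vertices, let $A_{ij}=E_{ij}/N_i$. Suppose $\theta_i=F_i(W_i,(A\theta)_i)$, where $F_i$ takes values in $[0,1]$ and is $\beta$-Lipschitz in its second argument, with $\beta<1$ fixed. Changing $W_j$ moves $\theta_i$ by at most $\sum_{k\ge0}\beta^k(A^k)_{ij}$. Since $N_i(A^k)_{ij}=N_j(A^k)_{ji}$, these bounds sum over $i$ to at most $\max_iN_i/\{(1-\beta)\min_iN_i\}$. So if Assumption 3 holds with $p$ Lipschitz in the state, a bounded degree ratio gives mutual contiguity.

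## 4 Limit Distributions

Contiguity preserves rates and expansions, but limit laws can change. We now compute the change in the graphon model.

**Assumption 4 (Smooth Anonymous Interference).** Assumption 2 holds with $p(\cdot\mid\zeta_i,\mathcal N_i)=p(\cdot\mid\zeta_i,X_i)$. The map $x\mapsto p(\cdot\mid\zeta,x)$ is twice continuously differentiable into $L^4(\nu_\zeta)$, and both derivatives have norm at most $L$.

Let $\dot p(\cdot\mid\zeta)$ be the first derivative at $x=\pi$, and let $q(\cdot\mid\zeta)$ be the density of $Y_1$ given $\zeta_1=\zeta$. Define
$$
\kappa(u,v)=\frac{h(u,v)}{g(u)},\qquad
S_i=\frac1n\sum_{j\ne i}\kappa(U_i,U_j)(W_j-\pi),\qquad
s_i=\frac{\dot p(Y_i\mid\zeta_i)}{q(Y_i\mid\zeta_i)} .
$$
For a function $\phi$ of one record, put
$$
\dot\phi(\zeta)=\int\phi(y,\zeta)\,\dot p(y\mid\zeta)\,\nu_\zeta(dy),\qquad
\Lambda_\phi(u)=\mathbb E[\dot\phi(\zeta_1)\kappa(U_1,u)].
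$$

**Theorem 3 (Likelihood ratio and asymptotic normality).** *Let Assumptions 1 and 4 hold, with $d\to\infty$.*

*(a) Under either law,*
$$
\log\frac{dP_n}{dQ_n^n}=\sum_is_iS_i-\frac12\sum_is_i^2S_i^2+o_p(1).
$$

*(b) Let $T_n=n^{-1/2}\sum_i\phi_n(O_i)+o_p(1)$ under $Q_n^n$. Suppose that, under $Q_n$, $\mathbb E\phi_n=0$, $\mathbb E\phi_n^2=O(1)$, and $\mathbb E[\phi_n^2\mathbf 1(|\phi_n|>\eta\sqrt n)]\to0$ for all $\eta>0$. If*
$$
\mathbb E\big[\phi_n(O_1)+(W_1-\pi)\Lambda_{\phi_n}(U_1)\big]^2\to V,\tag{1}
$$
*then $T_n\overset d\to N(0,V)$ under $P_n$.*

*(c) If $\mathbb E\phi_n^2\to1$ and $\mathbb E|\phi_n|\to0$, then (1) holds with $V=1$.*

Part (c) covers normalized influence functions supported on events of vanishing probability. An example is a compactly supported kernel estimator of a conditional treatment effect at a point. If its usual confidence interval is justified under $Q_n^n$ by an expansion as in (b), that interval remains valid under interference without correction. Intervals for the average effect generally do not.

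**Remark 3 (The known variance formulas).** Suppose only $\rho_n$ varies with $n$, and let $Q_\infty$ be the law of a record whose exposure is set to $\pi$. Since $\mathbb E[X_1\mid\zeta_1]=\pi$, Taylor's theorem and Lemma 1 give $\|q(\cdot\mid\zeta)-p(\cdot\mid\zeta,\pi)\|_2\le C/d$. Hence $\mathrm{KL}(Q_n^n\|Q_\infty^n)\le Cn/d^2$. Under the condition $\sqrt n\rho_n\to\infty$ of Fan, Leng and Wu, it is therefore enough to know an expansion under the fixed law $Q_\infty$.

Let its influence function be $\phi\in L^4(Q_\infty)$. By Cauchy–Schwarz, the first, second and truncated second moments of $\phi$ under $Q_n$ and $Q_\infty$ differ by $O(1/d)$. So part (b) applies after recentering. If response functions and covariates are independent of $U_i$, then (1) becomes
$$
V=\mathbb E\phi^2+2\gamma\,\mathbb E[(W-\pi)\phi]+b\,\pi(1-\pi)\gamma^2,
$$
where $\gamma=\mathbb E\dot\phi$ and $b=\mathbb E\{\mathbb E[\kappa(U_1,U_2)\mid U_2]^2\}$. For their estimators the middle term vanishes, and $\gamma$ is the difference between the mean exposure slopes in the two arms. This gives their $V_{reg}$ and $V_{np}$. In this setting, $V_{np}$ is the variance of every estimator that has the efficient influence function without interference.

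## 5 Optimality of Regression Adjustment

For a law of $(Y,W,z)$ with $W$ independent of $z$, let $m_w(z)=\mathbb E[Y\mid W=w,z]$ and $\tau=\mathbb E(m_1-m_0)$. Define
$$
\phi_y=\frac{W(Y-m_1)}\pi-\frac{(1-W)(Y-m_0)}{1-\pi},\qquad
\phi_z=m_1-m_0-\tau,\qquad \phi^*=\phi_y+\phi_z .
$$
Then $V^*=\mathbb E\phi^{*2}$ is Hahn's bound. We write $\hat\tau_a$ for any estimator that, under i.i.d. sampling, satisfies
$$
\sqrt n(\hat\tau_a-\tau)=n^{-1/2}\sum_i\{\phi^*(O_i)+(W_i-\pi)a(z_i)\}+o_p(1).
$$
Conditional-mean adjustment has $a=0$. In the class $\hat\tau(g_1,g_0)$ of Fan, Leng and Wu, $a$ is the centered version of $(m_1-g_1)/\pi+(m_0-g_0)/(1-\pi)$. The difference in means is the case $g_1=g_0=0$.

### 5.1 Exogenous covariates

**Theorem 4 (Optimality on arbitrary networks).** *Let Assumption 3 hold with $\Gamma_n=O_p(1)$. Suppose the $z_i$ are identically distributed and independent of $(W,\theta)$. Define $\hat\tau_0$ and $\hat\tau_{a_n}$ relative to $Q_n$, where $\mathbb Ea_n=0$, $\mathbb E(Y^4+a_n^4)=O(1)$ and $\pi(1-\pi)\mathbb Ea_n^2\to v$.*

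*Then $\sqrt n(\hat\tau_0-\tau_n)$ is tight under $P_n$. Along any subsequence on which it converges in law to some $A$,*
$$
\sqrt n(\hat\tau_{a_n}-\tau_n)\overset d\to A+Z,\qquad Z\sim N(0,v)\text{ independent of }A .
$$

The limit $A$ need not be normal. By Jensen's inequality, conditional-mean adjustment has the best limit law in this class for every nonnegative convex loss.

### 5.2 Homophily

Fix a sequence $\rho_n\le1$ with $n\rho_n\to\infty$. Let $\mathfrak M$ be the class of model sequences with this sparsity and uniformly bounded outcomes that satisfy Assumptions 1 and 4. The constants may differ between sequences. For an estimator $T$, define
$$
\mathcal R(T,\mathcal M)=\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E_{\mathcal M}\min\{n(T-\tau_n)^2,K\}.
$$

**Theorem 5 (No optimal estimator).** *Let $P$ be a fixed law of $(Y,W,z)$ with $W\sim\mathrm{Bernoulli}(\pi)$ independent of $z$, with $Y$ bounded, and with $\sigma_1^2(z)=\mathrm{Var}(Y\mid W=1,z)$ bounded away from zero. Let $a$ be bounded, and define $\hat\tau_a$ relative to $P$.*

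*(a) There is an $\mathcal M_0\in\mathfrak M$, with records of law $P$ for every $n$, in which $\hat\tau_{a'}$ has asymptotic variance $V^*+\pi(1-\pi)\mathbb E(a'-a)^2$ for every bounded $a'$.*

*(b) Let $T$ be any estimator based on the records such that $\mathcal R(T,\mathcal M)\le\mathcal R(\hat\tau_a,\mathcal M)$ for all $\mathcal M\in\mathfrak M$. Then $T-\hat\tau_a=o_p(n^{-1/2})$ under $P^n$, and under every $\mathcal M\in\mathfrak M$ whose records have law $P$.*

Part (b) assumes neither regularity nor linearity of $T$. It implies that no estimator is always as good as both $\hat\tau_a$ and $\hat\tau_{a'}$, unless $a=a'$ almost surely. In particular, an estimator that is never worse than the difference in means gains nothing over it at such laws $P$.

For a closed-form illustration of Theorem 3, let $U_i=z_i$ be uniform on $\{-1,1\}$, let $h(u,v)=\mathbf 1(u=v)$, and let $\pi=1/2$. Take
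$$
Y_i=z_i+\lambda W_iz_i(X_i-1/2)+\xi_i,\qquad \xi_i\sim N(0,1).
$$
Then $\Lambda_\phi(u)=\lambda u$ for every adjustment, and (1) gives the following asymptotic variances.

| Estimator | General $\lambda$ | $\lambda=0$ | $\lambda=-4$ |
|---|---|---|---|
| Difference in means | $4+(4+\lambda)^2/4$ | 8 | 4 |
| Conditional-mean adjustment | $4+\lambda^2/4$ | 4 | 8 |

The ranking reverses. Yet when $\sqrt n\rho_n\to\infty$ the two models are mutually contiguous, so the records cannot consistently tell which one holds.

## 6 Conclusion

Under the noise and influence conditions above, the records of a network experiment are contiguous to those of a trial without interference. An estimator that ignores the network can then be analyzed under independence. In smooth graphon models with diverging degrees, its variance follows from (1). The same comparison identifies a broad setting in which an optimal adjustment exists, and shows that homophily destroys this optimality.

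Several questions remain. Our constants grow quickly when spillovers are large relative to the noise. Theorem 1 leaves reverse contiguity open when degrees are bounded and densities are unbounded. Finally, we allow either unrestricted homophily or interference over many hops, and it would be useful to allow both together.

---

# SUPPLEMENTARY MATERIAL

## Proofs

We use three standard facts. If $p,p'$ are densities with $p'\ge\epsilon$, then
$$
\mathrm{KL}(p\|p')\le\chi^2(p\|p')\le\|p-p'\|_2^2/\epsilon.\tag{2}
$$
For any event $A$, data processing gives
$$
P(A)\log\{1/Q(A)\}\le\mathrm{KL}(P\|Q)+\log2,\tag{3}
$$
so bounded divergence implies contiguity. Finally, let $F$ be an $L^2(\nu)$-valued function of independent variables, and let $F^j$ be any such function that does not depend on the $j$th variable. Integrating the Efron–Stein inequality over $\nu$ gives
$$
\mathbb E\|F-\mathbb EF\|_2^2\le\sum_j\mathbb E\|F-F^j\|_2^2.\tag{4}
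$$
Mutual information is denoted by $I(\cdot\,;\cdot)$.

### Proof of Theorem 1

Write $q_i=q(\cdot\mid\zeta_i)$ for the density of $Y_i$ given $\zeta_i$, and let
$$
G_i=\mathbb E[p(\cdot\mid\zeta_i,\mathcal N_i)\mid\boldsymbol\zeta]
$$
be its density given all the types. Both are at least $\epsilon$. Let $\tilde P_n$ be the law with the same types under which, given $\boldsymbol\zeta$, the outcomes are independent with densities $G_i$. Then
$$
\mathrm{KL}(P_n\|Q_n^n)=\mathrm{KL}(P_n\|\tilde P_n)+\sum_i\mathbb E\,\mathrm{KL}(G_i\|q_i).\tag{5}
$$
Let $N_{ij}$ be the number of neighbors of $i$ other than $j$.

**Step 1 (dependence through shared edges).** Fix $i$. Let $\mathcal F_i$ be generated by $\boldsymbol\zeta$ and all edge indicators not incident to $i$. Given $\mathcal F_i$, the law of $Y_j$ for $j\ne i$ depends on the remaining edges only through $E_{ij}$. Hence the pairs $(E_{ij},Y_j)$, $j\ne i$, are conditionally independent.

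Let $p_{j1}$ and $p_{j0}$ be the densities of $Y_j$ with and without that edge. Given $(\mathcal F_i,Y_{-i})$, the edges at $i$ are still independent, with probabilities
$$
r_j=e_{ij}+e_{ij}(1-e_{ij})\frac{p_{j1}(Y_j)-p_{j0}(Y_j)}{e_{ij}p_{j1}(Y_j)+(1-e_{ij})p_{j0}(Y_j)} .
$$
Given $\mathcal F_i$, the $r_j$ are independent with means $e_{ij}$. By Assumption 2,
$$
\mathrm{Var}(r_j\mid\mathcal F_i)\le\frac{e_{ij}^2L^2}{\epsilon(N_{ji}+1)^2}.
$$

The density of $Y_i$ given $(\mathcal F_i,Y_{-i})$ is $H(r)$, the average of $p(\cdot\mid\zeta_i,\mathcal N_i)$ over independent edges with probabilities $r_j$. The map $H$ is affine in each coordinate, so $\mathbb E[H(r)\mid\mathcal F_i]=G_i$. Its partial derivative $\partial_jH$ does not depend on $r_j$ and is the mean effect of adding the edge $ij$. By Jensen's inequality,
$$
\|\partial_jH(r)\|_2^2\le L^2\,\mathbb E[(N_{ij}+1)^{-2}\mid\mathcal F_i,Y_{-i}].
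$$
Apply (4) given $\mathcal F_i$, obtaining $F^j$ by replacing $r_j$ with $e_{ij}$. This gives
$$
\mathbb E\big[\|H(r)-G_i\|_2^2\mid\mathcal F_i\big]\le\sum_{j\ne i}\mathrm{Var}(r_j\mid\mathcal F_i)\,\mathbb E\big[\|\partial_jH(r)\|_2^2\mid\mathcal F_i\big].
$$
Now (2), Cauchy–Schwarz and Lemma 1 yield
$$
I(Y_i;\mathcal F_i,Y_{-i}\mid\boldsymbol\zeta)=\mathbb E\,\mathrm{KL}(H(r)\|G_i)
\le\frac{L^4}{\epsilon^2}\sum_{j\ne i}\mathbb E\frac{e_{ij}^2}{(N_{ij}+1)^2(N_{ji}+1)^2}
\le\frac{Cn\rho_n^2}{(1+d)^4}.
$$
By the chain rule and monotonicity of mutual information,
$$
\mathrm{KL}(P_n\|\tilde P_n)=\sum_iI(Y_i;Y_1,\dots,Y_{i-1}\mid\boldsymbol\zeta)\le\frac{Cd^2}{(1+d)^4}.\tag{6}
$$

**Step 2 (dependence through shared types).** Let $G_i^j$ be defined like $G_i$, with unit $j$ deleted. It does not depend on $\zeta_j$, and
$$
\|G_i-G_i^j\|_2\le e_{ij}L\,\mathbb E[(N_{ij}+1)^{-1}\mid\boldsymbol\zeta].
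$$
Since $\mathbb E[G_i\mid\zeta_i]=q_i$, applying (4) given $\zeta_i$ and then Lemma 1 gives
$$
\mathbb E\|G_i-q_i\|_2^2\le\frac{Cn\rho_n^2}{(1+d)^2}\le\frac Cn.\tag{7}
$$
Equations (2) and (5)–(7) prove (a).

**Step 3 (diverging degrees).** By (2) and (7),
$$
\mathrm{KL}(Q_n^n\|\tilde P_n)=\sum_i\mathbb E\,\mathrm{KL}(q_i\|G_i)\le C,
$$
so $Q_n^n\triangleleft\tilde P_n$. If $d\to\infty$, then (6) and Pinsker's inequality show that the total variation distance between $P_n$ and $\tilde P_n$ tends to zero. This proves (b).

**Step 4 (bounded densities).** Put $\delta=\epsilon/(2L)$ and $p'=(p-\delta q)/(1-\delta)$. This is a density satisfying Assumption 2 with constants $\epsilon/2$ and $2L$. The resulting model $P_n'$ has the same marginal $Q_n$. By (a), $\mathrm{KL}(P_n'\|Q_n^n)\le C$.

Fix $\boldsymbol\zeta$. Let $F$ and $F'$ be the conditional densities of the outcome vector under $P_n$ and $P_n'$, relative to $\bigotimes_iq_i$. Since $p/q=(1-\delta)p'/q+\delta$, we have $F=\mathsf TF'$. Here
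$$
\mathsf T=\bigotimes_i\{(1-\delta)\mathrm{Id}+\delta\,\mathbb E_i\},
$$
and $\mathbb E_i$ integrates the $i$th coordinate against $q_i$.

Reverse hypercontractivity states that, on any product probability space and for any positive integrable $f$,
$$
\mathbb E\log\mathsf Tf\ge\delta^{-1}\log\mathbb Ef^\delta
$$
(Mossel et al., 2013; this form is used by Liu et al., 2020). Also, Jensen's inequality under the density $F'$ gives $\log\mathbb E(F')^\delta\ge-(1-\delta)\mathbb E[F'\log F']$. Combining these and averaging over $\boldsymbol\zeta$,
$$
\mathrm{KL}(Q_n^n\|P_n)\le\frac{1-\delta}\delta\,\mathrm{KL}(P_n'\|Q_n^n)\le C.\qquad\blacksquare
$$

### Proof of Corollary 2

Given the types and the graph, the $\tilde Y_i$ are independent, with Lebesgue densities $k(y\mid\zeta_i,X_i)$, where
$$
k(y\mid\zeta,x)=\tfrac12\mathbb E[e^{-|y-f_1(w,x)|}\mid\zeta_1=\zeta].
$$
The function $\log k$ is $B$-Lipschitz in $x$. Take $\nu_\zeta$ to have density $k(\cdot\mid\zeta,\pi)$. The relative density then lies in $[e^{-B},e^B]$ and is $Be^B$-Lipschitz in $x$. Adding a neighbor moves $X_i$ by at most $1/(N_i+1)$. So the perturbed records satisfy Assumption 2.

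Next,
$$
\check\tau_{cf}-\check\tau(g_1,g_0)=-\frac1n\sum_i(W_i-\pi)\Big\{\frac{(\hat g_1-g_1)(z_i)}\pi+\frac{(\hat g_0-g_0)(z_i)}{1-\pi}\Big\}
$$
is a function of the perturbed records alone. Under i.i.d. sampling, the contribution of each half has mean zero and variance $o_p(1/n)$ given the other half. The difference is therefore $o_p(n^{-1/2})$. Theorem 1(a) transfers this to the network model. $\blacksquare$

### Proof of Theorem 2

**Step 1 (conditioning).** Let $\mathcal H$ consist of $(W,\theta)$ before the records are shuffled, together with the sequence of treatments after shuffling. Given $\mathcal H$, the two arms are independent, and each is a permutation mixture as in Lemma 2. Call this conditional law $\Pi_{\mathcal H}$.

Keeping the treatment sequence fixed, let $\bar P_{\mathcal H}$ and $Q_{\mathcal H}$ draw the pairs in arm $w$ independently from $\bar p_w$ and $q_w$, respectively. Then $P_n=\mathbb E\Pi_{\mathcal H}$ and $Q_n^n=\mathbb EQ_{\mathcal H}$. Since $\bar P_{\mathcal H}$ is the product of the marginals of $\Pi_{\mathcal H}$, Lemma 2 and (2) give
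$$
\mathrm{KL}(\Pi_{\mathcal H}\|Q_{\mathcal H})=\mathrm{KL}(\Pi_{\mathcal H}\|\bar P_{\mathcal H})+\sum_wn_w\mathrm{KL}(\bar p_w\|q_w)\le\frac{4L^2}{\epsilon^2}+\frac{\Gamma_n}\epsilon.\tag{8}
$$
Joint convexity of the divergence proves (a).

**Step 2 (mutual contiguity).** If $Q_n^n(A_n)\to0$, then $Q_{\mathcal H}(A_n)=o_p(1)$. By (3) and (8), $\Pi_{\mathcal H}(A_n)=o_p(1)$, so $P_n(A_n)\to0$.

Conversely, suppose $P_n(A_n)\to0$. Applying Lemma 3 to both arms gives, for each $t>0$,
$$
\bar P_{\mathcal H}(A_n)\le e^{2t}\,\Pi_{\mathcal H}(A_n)+C(t^{-1}+n_0^{-1}+n_1^{-1}).
$$
Thus $\bar P_{\mathcal H}(A_n)=o_p(1)$. By (2), $\mathrm{KL}(Q_{\mathcal H}\|\bar P_{\mathcal H})\le\Gamma_n/\epsilon$. So (3) gives $Q_{\mathcal H}(A_n)=o_p(1)$, which proves (b).

**Step 3 (necessity).** Let $\varphi$ belong to an $L^2(\nu_w)$-orthonormal basis of the subspace. Every density $p$ in the family satisfies $\int\varphi^2p\,d\nu_w\le L\|\varphi\|_4^2$, and so does $q_w$. Hence
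$$
\sum_{i:W_i=w}\{\varphi(Y_i,z_i)-\langle\varphi,q_w\rangle\}=O_p(\sqrt n)
$$
under $Q_n^n$, and by contiguity also under $P_n$. Given $(W,\theta)$, this sum has mean $n_w\langle\varphi,\bar p_w-q_w\rangle$ and variance $O(n)$. That mean is therefore $O_p(\sqrt n)$. Summing squares over the finite basis proves (c).

**Step 4 (bounded influence).** Put $\pi_1=\pi$, $\pi_0=1-\pi$, and
$$
F_w=n_w(\bar p_w-q_w)=\sum_i\mathbf 1(W_i=w)\{p(\cdot\mid w,\theta_i)-q_w\}.
$$
By the definition of $q_w$, $\mathbb EF_w=0$. Changing $\omega_j$ moves $F_w$ by at most $4L+\sum_{i\ne j}\alpha_{ij}$. So (4) gives
$$
\mathbb E\|F_w\|_2^2\le\sum_j\Big(4L+\sum_{i\ne j}\alpha_{ij}\Big)^2 .
$$
If $n_w\ge n\pi_w/2$, arm $w$ contributes at most $2\|F_w\|_2^2/(n\pi_w)$ to $\Gamma_n$. The complementary event has probability at most $C/n$, and on it the contribution is at most $4L^2n$. This proves (d). $\blacksquare$

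### Proof of Corollary 3

The bound and the sufficiency follow from Theorem 2 with $\alpha_{ij}=LE_{ij}/N_i$.

In the affine case, $\mathbb E[X_i\mid W_i]=\pi$ gives $q_w=p(\cdot\mid w,\pi)$. For an arm $w$ with nonzero slope, there is thus a fixed $c>0$ with $\Gamma_n\ge cJ^2/n$, where
$$
J=\sum_i\mathbf 1(W_i=w)(X_i-\pi)=\pi_w\sum_i(X_i-\pi)\pm\sum_i(W_i-\pi)(X_i-\pi).
$$
The last two sums are multilinear and homogeneous, of degrees one and two, in the variables $W_j-\pi$. They are orthogonal, so $\mathbb EJ^2\ge\pi_w^2\pi(1-\pi)n\hat b$.

Polynomials of degree two in independent Bernoulli$(\pi)$ variables satisfy $\mathbb EJ^4\le C(\mathbb EJ^2)^2$ (O'Donnell, 2014, Chapters 9–10). By the Paley–Zygmund inequality, $J^2\ge\mathbb EJ^2/2$ with probability bounded away from zero. So $\Gamma_n$ is not tight if $\hat b$ is unbounded. Theorem 2(c) completes the proof. $\blacksquare$

### Proof of Theorem 3

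Write $G_i=q_i+S_i\dot p_i+R_i$, where $\dot p_i=\dot p(\cdot\mid\zeta_i)$. Lemma 4 gives $\mathbb E\|R_i\|_2^2\le C/(nd)$. Both $\dot p_i$ and $R_i$ integrate to zero.

**Step 1 (the likelihood ratio).** We have $d\tilde P_n/dQ_n^n=\prod_i(1+s_iS_i+v_i)$, where $v_i=R_i(Y_i)/q_i(Y_i)$. Under $Q_n^n$ and given $\boldsymbol\zeta$, the $v_i$ are independent and centered. Also $\sum_i\mathbb Ev_i^2\le C/d$. So $\sum_iv_i$ and $\sum_iv_i^2$ are $o_p(1)$.

Next, $\mathbb E[s_i^4\mid\boldsymbol\zeta]\le L^4/\epsilon^3$. Since $\kappa$ is bounded, $\mathbb ES_i^4\le C/n^2$. Thus $\max_i|s_iS_i|=o_p(1)$ and $\sum_is_i^2S_i^2=O_p(1)$. The terms $s_iS_i$ are conditionally independent and centered, so $\sum_is_iS_i=O_p(1)$.

Expanding the logarithm gives the formula in (a) for $\tilde P_n$, and shows that this log likelihood ratio is tight. By (6), the likelihood ratios of $P_n$ and $\tilde P_n$ differ by $o(1)$ in $L^1(Q_n^n)$. Their logarithms therefore differ by $o_p(1)$. Contiguity gives (a) under $P_n$ as well.

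**Step 2 (coupling with an independent sample).** Write $\phi=\phi_n$. By Theorem 1 and (6), it suffices to find the limit of $n^{-1/2}\sum_i\phi(O_i)$ under $\tilde P_n$. Since $q_i\ge\epsilon$, we have $\mathbb E\|\phi(\cdot,\zeta_i)\|_2^2=O(1)$.

Given $\boldsymbol\zeta$, couple $Y_i\sim G_i$ maximally with $Y_i'\sim q_i$, independently over $i$. The records $O_i'=(Y_i',\zeta_i)$ are i.i.d. with law $Q_n$. Put $D_i=\phi(O_i)-\phi(O_i')$. On the event $Y_i\ne Y_i'$, the two outcomes have subdensities $(G_i-q_i)_+$ and $(q_i-G_i)_+$. Hence, for every $\eta>0$,
$$
\begin{aligned}
\mathbb ED_i^2&\le2\,\mathbb E\int\phi^2|G_i-q_i|\,d\nu\\
&\le4\,\mathbb E_{Q_n}[\phi^2\mathbf 1(|\phi|>\eta\sqrt n)]+2\eta\sqrt n\,\mathbb E\big[\|\phi(\cdot,\zeta_i)\|_2\|G_i-q_i\|_2\big].
\end{aligned}
$$
By (7), this is $o(1)+O(\eta)$, so $\mathbb ED_i^2\to0$. The $D_i$ are conditionally independent, and therefore
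$$
n^{-1/2}\sum_iD_i=n^{-1/2}\sum_i\mathbb E[D_i\mid\boldsymbol\zeta]+o_p(1).
$$

**Step 3 (the conditional mean).** We have
$$
\mathbb E[D_i\mid\boldsymbol\zeta]=\dot\phi(\zeta_i)S_i+\int\phi R_i\,d\nu .
$$
The normalized sum of the last terms has expected absolute value $O(d^{-1/2})$. Also $\mathbb E\dot\phi^2=O(1)$. Lemma 5 now gives
$$
n^{-1/2}\sum_i\phi(O_i)=n^{-1/2}\sum_i\{\phi(O_i')+(W_i-\pi)\Lambda_\phi(U_i)\}+o_p(1).
$$
The summands on the right are i.i.d. and centered. They satisfy Lindeberg's condition because $\Lambda_\phi$ is uniformly bounded. This proves (b).

**Step 4 (localized statistics).** Hölder's inequality gives $|\dot\phi(\zeta)|\le L\|\phi(\cdot,\zeta)\|_{4/3}$. Using $q\ge\epsilon$ and interpolation,
$$
\sup_u|\Lambda_\phi(u)|\le C(\mathbb E|\phi|^{4/3})^{3/4}\le C(\mathbb E|\phi|)^{1/2}(\mathbb E\phi^2)^{1/4}.
$$
This proves (c). $\blacksquare$

### Proof of Theorem 4

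Let $A_n=n^{-1/2}\sum_i\phi^*(O_i)$ and $Z_n=n^{-1/2}\sum_i(W_i-\pi)a_n(z_i)$. By Theorem 2(b), $A_n$ is tight under $P_n$. For the same reason, the two normalized errors equal $A_n+o_p(1)$ and $A_n+Z_n+o_p(1)$.

Given $\mathcal G=(W,\theta)$, the pairs of summands are independent across units. By exogeneity, $Z_n$ has conditional mean zero and conditional variance $v+o_p(1)$. Its conditional covariance with $A_n$ is $n^{-1}\sum_i\mathbb E[\chi(O_i)\mid\mathcal G]$, where $\chi=(W-\pi)a_n\phi^*$.

Under $Q_n$, $\chi$ has mean zero and bounded second moment. So $n^{-1}\sum_i\chi(O_i)=o_p(1)$ under $Q_n^n$, and hence under $P_n$. The conditional variance of this average has expectation $O(1/n)$. Its conditional mean, which is the covariance above, is therefore $o_p(1)$.

The conditional third absolute moments of the normalized summands add up to $O_p(n^{-1/2})$. The conditional variance of $A_n$ is $O_p(1)$. Lyapunov's expansion of the conditional characteristic function gives
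$$
\mathbb E[e^{\mathrm isA_n+\mathrm itZ_n}\mid\mathcal G]=e^{-t^2v/2}\,\mathbb E[e^{\mathrm isA_n}\mid\mathcal G]+o_p(1).
$$
Taking expectations proves the theorem. $\blacksquare$

### Proof of Theorem 5

We construct a one-parameter family of network models in which $\hat\tau_a$ is efficient. We then use the uniqueness argument of Hájek (1972).

**Step 1 (construction).** Take $U_i=z_i$. If $a$ is almost surely constant, let $h=1/2$ and $\Delta=-a$. Otherwise put $\bar a=a-\mathbb Ea$ and $M=\sup|\bar a|$, and let
$$
h(u,v)=\frac12\Big\{1+\frac{\bar a(u)\bar a(v)}{M^2}\Big\},\qquad
\Delta(u)=-\mathbb Ea-\frac{M^2\bar a(u)}{\mathrm{Var}(a)} .
$$
In both cases $0\le h\le1$. Under $P$ we have $g=1/2$ and
$$
\mathbb E[\Delta(z_1)\kappa(z_1,u)]=-a(u).\tag{9}
$$
Define the bounded function $s(y,w,z)=w\Delta(z)\{y-m_1(z)\}/\sigma_1^2(z)$. It satisfies
$$
\mathbb E[s\mid W,z]=0,\qquad\mathbb E[s\phi_y\mid z]=\Delta(z).\tag{10}
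$$
Choose $\eta>0$ with $\eta\sup|s|\le1/4$, and let $\psi(x)=\eta\sin\{(x-\pi)/\eta\}$.

For $t\in\mathbb R$ and large $n$, define a model $\mathcal M_t$ as follows. The covariates have density $1+t\phi_z/\sqrt n$ relative to their law under $P$. The graph is drawn from $h$. Relative to $\nu=P(\cdot\mid w,z)$, the outcome density is
$$
p(y\mid w,z,x)=1+\frac{t\phi_y}{\sqrt n}+s(y,w,z)\big\{\psi(x)-\mathbb E_t[\psi(X_1)\mid z_1=z]\big\}.
$$
The last expectation involves only the graph and the treatments. For large $n$, $p\ge1/4$. The degree function satisfies $2g_t(u)=1+t\beta(u)/\sqrt n$, where $\beta(u)=2\mathbb E[h(u,z)\phi_z(z)]$ is bounded. Thus $\mathcal M_t\in\mathfrak M$, and $\dot p=s$.

Write $P_{n,t}$ for the law of the data. One record has law
$$
Q_{n,t}=(1+t\phi_z/\sqrt n)(1+t\phi_y/\sqrt n)P,
$$
so the estimand is $\tau+tV^*/\sqrt n+O(1/n)$. At $t=0$, (9) and (10) show that $\Lambda_\phi=-a$ for the influence function $\phi$ of every $\hat\tau_{a'}$. Theorem 3(b) gives (a).

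**Step 2 (local asymptotic normality).** A Taylor expansion gives, under $P^n$,
$$
\log\frac{dQ_{n,t}^n}{dP^n}=\frac t{\sqrt n}\sum_i\phi^*(O_i)-\frac{t^2V^*}2+o_p(1).
$$
Together with Theorem 1, this shows that $P^n$, $Q_{n,t}^n$, $P_{n,t}$ and $P_{n,0}$ are mutually contiguous. We may therefore compute under $P^n$.

Let $s_i$ and $S_i$ refer to $\mathcal M_0$. In $\mathcal M_t$, their product is replaced by
$$
\frac{s_iS_i}{\{1+t\phi_y(O_i)/\sqrt n\}\{1+t\beta(z_i)/\sqrt n\}} .
$$
Note that $\sum_i|s_iS_i|=O_p(\sqrt n)$ and $\sum_is_i^2S_i^2=O_p(1)$. So the expansion in Theorem 3(a) at $t$, minus the one at $0$, equals
$$
-\frac t{\sqrt n}\sum_is_i\{\phi_y(O_i)+\beta(z_i)\}S_i+o_p(1)=\frac t{\sqrt n}\sum_i(W_i-\pi)a(z_i)+o_p(1).
$$
The equality uses Lemma 5, (9) and (10). With $D_n=\sqrt n(\hat\tau_a-\tau)$, we obtain
$$
\log\frac{dP_{n,t}}{dP_{n,0}}=tD_n-\frac{t^2V^*}2+o_p(1).
$$
By (a), $D_n\overset d\to N(0,V^*)$ under $P_{n,0}$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives $D_n\overset d\to N(tV^*,V^*)$ under $P_{n,t}$. Hence $\mathcal R(\hat\tau_a,\mathcal M_t)=V^*$ for every $t$.

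**Step 3 (uniqueness).** By hypothesis, $\mathcal R(T,\mathcal M_t)\le V^*$ for every $t$. At $t=0$, this makes $\sqrt n(T-\tau)$ tight. Let $(D',D)$ be any subsequential limit of $(\sqrt n(T-\tau),D_n)$ under $P_{n,0}$.

Under $P_{n,t}$, the limit law is tilted by $\exp(tD-t^2V^*/2)$. So $D\sim N(tV^*,V^*)$, and the conditional law of $D'$ given $D$ does not depend on $t$. Thus $D'$ is a randomized estimator of a normal mean, with quadratic risk at most $V^*$ everywhere.

The estimator $(D+D')/2$ then has risk at most $V^*-\mathbb E_t(D-D')^2/4$. A single normal observation is admissible for its mean under quadratic loss (Blyth, 1951), so $D'=D$ almost surely. Therefore $T-\hat\tau_a=o_p(n^{-1/2})$ under $P_{n,0}$. Theorem 1 transfers this first to $P^n$, and then to every model in $\mathfrak M$ with marginal $P$. $\blacksquare$

## Lemmas

**Lemma 1.** *Under Assumption 1, $\mathbb E[(N_{ij}+1)^{-k}\mid\zeta_i]\le C(1+d)^{-k}$ for $k=1,\dots,4$.*

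*Proof.* Given $\zeta_i$, $N_{ij}$ is binomial with parameters $m=n-2$ and $t=\rho_ng(U_i)\ge c_l\rho_n$. For such a variable $N$, shifting the index in the binomial sum gives
$$
\mathbb E\prod_{l=1}^k(N+l)^{-1}\le\{(m+1)t\}^{-k}.
$$
Hence $\mathbb E(N+1)^{-k}\le\min[1,\,k!\{(m+1)t\}^{-k}]$. $\blacksquare$

In the next two lemmas, $p_1,\dots,p_m$ are densities with $p_k\ge\epsilon$ and $\|p_k\|_4\le L$, and $\bar p$ is their average. The permutation mixture $\Pi$ is the law of $(\xi_1,\dots,\xi_m)$ when $\sigma$ is a uniform random permutation and, given $\sigma$, the $\xi_i\sim p_{\sigma(i)}$ are independent.

**Lemma 2.** $\mathrm{KL}(\Pi\|\bar p^{\otimes m})\le2L^2/\epsilon^2$.

*Proof.* We may assume $m\ge2$. Let $\Pi_{-k}$ be the permutation mixture with $p_k$ omitted. The chain rule, exchangeability, data processing and convexity give
$$
\mathrm{KL}(\Pi\|\bar p^{\otimes m})=\sum_{i=2}^mI(\xi_i;\xi_{<i})\le(m-1)I(\sigma(m);\xi_{<m})\le\frac{m-1}{m^2}\sum_{k,l}\mathrm{KL}(\Pi_{-k}\|\Pi_{-l}).
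$$
For $k\ne l$, the two mixtures share $m-2$ components. Generate each shared component $p_j$ from $\nu$ with probability $\epsilon$, and from $(p_j-\epsilon)/(1-\epsilon)$ otherwise. Condition on these choices and on all draws of the second kind. Let $r\sim\mathrm{Bin}(m-2,\epsilon)$ be the number of draws of the first kind.

The remaining $r+1$ observations, in random order, have densities
$$
\frac1{r+1}\sum_jp_l(x_j)\qquad\text{and}\qquad\frac1{r+1}\sum_jp_k(x_j)
$$
relative to $\nu^{r+1}$ in the two cases. The full sample is obtained from them by the same shuffling in both cases. Since $\int(p_k-p_l)\,d\nu=0$, data processing and (2) give
$$
\mathrm{KL}(\Pi_{-k}\|\Pi_{-l})\le\frac{\|p_k-p_l\|_2^2}\epsilon\,\mathbb E\frac1{r+1}\le\frac{2L^2}{\epsilon^2(m-1)}.\qquad\blacksquare
$$

**Lemma 3.** *Let $F=d\Pi/d\bar p^{\otimes m}$. For every $t>0$, $\bar p^{\otimes m}(F<e^{-t})\le C(t^{-1}+m^{-1})$.*

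*Proof.* Draw the $\xi_i$ independently from $\bar p$. Put $u_i=1/\bar p(\xi_i)$ and $A_{ik}=u_ip_k(\xi_i)/m$. The matrix $A$ is positive, its rows sum to one, and $F=(m^m/m!)\operatorname{per}A$.

We bound the permanent by matrix scaling, as in Linial et al. (2000). By Sinkhorn (1964), $A_{ik}=x_iK_{ik}y_k$ with $K$ doubly stochastic and $x,y$ positive. By Egorychev (1981) and Falikman (1981), $\operatorname{per}K\ge m!/m^m$. Hence, for any doubly stochastic matrix $B$,
$$
\log F\ge\sum_{i,k}B_{ik}\log\frac{A_{ik}}{K_{ik}}\ge\sum_{i,k}B_{ik}\log\frac{A_{ik}}{B_{ik}}\ge-\sum_{i,k}\frac{(B_{ik}-A_{ik})^2}{A_{ik}}.\tag{11}
$$
The last two steps use $0\le\mathrm{KL}\le\chi^2$ row by row.

Let $c_k=\sum_iA_{ik}$ and $\bar u=m^{-1}\sum_iu_i$. Each is an average of i.i.d. variables with mean one. We have $u_i\le1/\epsilon$ and $\mathbb E\{u_ip_k(\xi_i)\}^4\le L^4/\epsilon^3$. Therefore
$$
\mathrm{Var}(\bar u)\le C/m,\qquad\mathbb E(c_k-1)^2\le C/m,\qquad\mathbb E(c_k-1)^4\le C/m^2 .
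$$
With probability at least $1-C/m$, both $\bar u\ge1/2$ and $\max_kc_k\le1+\epsilon/2$. On this event,
$$
B_{ik}=\frac{u_i}m\Big\{p_k(\xi_i)+\frac{1-c_k}{\bar u}\Big\}
$$
is nonnegative. Its columns sum to one. So do its rows, because $\sum_kc_k=m$. Substituting in (11) gives
$$
-\log F\le\frac2\epsilon\sum_k(c_k-1)^2 .
$$
The right side has expectation at most $C$, and Markov's inequality completes the proof. $\blacksquare$

**Lemma 4.** *Under Assumptions 1 and 4 with $d\ge1$, the remainder $R_i=G_i-q_i-S_i\dot p_i$ satisfies $\mathbb E\|R_i\|_2^2\le C/(nd)$.*

*Proof.* We have $\mathbb E[R_i\mid\zeta_i]=0$. Obtain $R_i^j$ by deleting unit $j$ from both $G_i$ and $S_i$. Write $N=N_{ij}$, let $X$ be the exposure of $i$ with $j$ deleted, and abbreviate $p(x)=p(\cdot\mid\zeta_i,x)$.

Adding the edge $ij$ changes the exposure by $(W_j-X)/(N+1)$, also when $N=0$. Since $\kappa(U_i,U_j)/n=e_{ij}/\{d\,g(U_i)\}$,
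$$
R_i-R_i^j=e_{ij}\,\mathbb E\Big[p\Big(X+\frac{W_j-X}{N+1}\Big)-p(X)-\dot p_i\frac{W_j-\pi}{d\,g(U_i)}\,\Big|\,\boldsymbol\zeta\Big].
$$
By Taylor's theorem, the expression in brackets has $L^2$ norm at most
$$
C\Big\{\frac{|X-\pi|}{N+1}+\frac1{(N+1)^2}+\frac{|N+1-d\,g(U_i)|}{d(N+1)}\Big\}.
$$
Treatments are independent of the graph, so $\mathbb E[(X-\pi)^2\mid N]\le1/(N+1)$. Binomial moments give $\mathbb E|N+1-d\,g(U_i)|^4\le Cd^2$. By Lemma 1 and Cauchy–Schwarz, the last display has second moment at most $Cd^{-3}$. Applying (4) given $\zeta_i$,
$$
\mathbb E\|R_i\|_2^2\le Cn\rho_n^2d^{-3}=\frac C{nd}.\qquad\blacksquare
$$

**Lemma 5.** *Let the records $(Y_i,\zeta_i)$ be i.i.d., with types and $h$ as in Assumption 1. Let $\chi_i=\chi(Y_i,\zeta_i)$ satisfy $\mathbb E\chi_1^2=O(1)$, and put $\Lambda(u)=\mathbb E[\chi_1\kappa(U_1,u)]$. Then*
$$
n^{-1/2}\sum_i\chi_iS_i=n^{-1/2}\sum_j(W_j-\pi)\Lambda(U_j)+O_p(n^{-1/2}).
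$$

*Proof.* Up to a term of order $O_p(1/n)$, the difference between the two sums is $n^{-3/2}\sum_{i\ne j}k_{ij}$, where
$$
k_{ij}=(W_j-\pi)\{\chi_i\kappa(U_i,U_j)-\Lambda(U_j)\}.
$$
This kernel has bounded second moment, and it has mean zero given either record. Terms indexed by different unordered pairs are therefore uncorrelated. The normalized sum has variance $O(1/n)$. $\blacksquare$
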